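# A SHORT PROOF OF THE ORACLE INEQUALITY FOR HIGH-DIMENSIONAL ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the oracle inequality of Meier, van de Geer and Bühlmann for the sparsity-smoothness penalty. The proof covers general smoothness seminorms and yields smaller constants. For the deterministic part, we compare the estimator with the midpoint between itself and the oracle. For the stochastic part, one union bound and one approximation step replace chaining and peeling. Finally, the same argument separates the factor $\log p$ from the nonparametric term in the convergence rate.

**1. Introduction.** Sparse additive models allow nonlinear effects in regression problems with many more covariates than observations. Their theory is by now well developed, both for reproducing kernel Hilbert spaces [6, 8, 9] and for general smoothness seminorms [3, 10]; see also [2], Chapter 8. An early result is Theorem 1 of Meier, van de Geer and Bühlmann [7]. It shows that a penalty on both sparsity and roughness achieves, up to a logarithmic factor, the rate of an oracle which knows the active components.

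The proof in [7] has two parts. The noise is controlled by a bound for weighted empirical processes from [11], which rests on a chaining inequality and the peeling device. The oracle inequality is then derived through three lemmas and a corollary, in which the prediction error and the roughness terms are estimated separately.

In this paper, we simplify both parts. For the noise, we use the fact that the error made in approximating a smooth function by a point of a net is again a smooth function. The weighted supremum is therefore at most half of itself plus the contribution of the net points. For the oracle inequality, we regard prediction error and roughness together as one squared distance. One midpoint comparison and the triangle inequality then suffice. The only probability inequality needed is Hoeffding's bound for a single sum.

**2. Penalized least squares for additive models.** The observations are

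$$Y_i=f^0(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

with fixed design points $x_i=(x_i^{(1)},\ldots,x_i^{(p)})$ and independent errors of mean zero. The function $f^0$ need not be additive. We write $(u,v)_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=(u,u)_n$, and apply this notation to functions through their values on the design. Let $f^0_{\rm add}$ be the orthogonal projection of $f^0$ on the additive functions, constants included.

2.1. *The sparsity-smoothness penalty.* For each $j$, let $\mathcal F_j$ be a linear space of functions of the $j$th covariate, centered so that $(f_j,1)_n=0$, and equipped with a seminorm $I$. The leading example is $I^2(f_j)=\int (f_j'')^2$, on the twice continuously differentiable functions or on the span of a spline basis. For $\mu>0$, put

$$\tau_n^2(f_j)=\|f_j\|_n^2+\mu^2I^2(f_j).$$

The estimator is $\hat f=\bar Y+\sum_j\hat f_j$, where $(\hat f_1,\ldots,\hat f_p)$ is any minimizer over $\mathcal F_1\times\cdots\times\mathcal F_p$ of

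$$\Big\|Y-\bar Y-\sum_{j=1}^pf_j\Big\|_n^2+\sum_{j=1}^p\big[\mu\tau_n(f_j)+\mu^2I^2(f_j)\big].\tag{1}$$

In the notation of [7], the tuning parameters are $\lambda_1=\mu$ and $\lambda_2=\lambda_3=\mu^2$.

2.2. *Oracle results.* We compare $\hat f$ with an additive function $f^*=c^*+\sum_jf_j^*$, where $c^*=\mathbb E[\bar Y]$ and $f_j^*\in\mathcal F_j$. Its active set is $\mathcal A_*=\{j:f_j^*\neq0\}$. The assumptions are those of [7], and all proofs are collected in Appendix A.

COMPATIBILITY CONDITION. There are constants $0<\eta<1$ and $0<\phi_{n,*}\le1$ such that

$$(1-\eta)\sum_{j=1}^p\tau_n(f_j)\le4\sum_{j\in\mathcal A_*}\tau_n(f_j)$$

implies

$$\phi_{n,*}^2\sum_{j\in\mathcal A_*}\|f_j\|_n^2\le\Big\|\sum_{j=1}^pf_j\Big\|_n^2+\mu^2\sum_{j\in\mathcal A_*}I^2(f_j).$$

Suppose that $\mathcal H_j=\{h\in\mathcal F_j:I(h)=0\}$ has dimension at most $d$, and let $\mathcal G_j$ be its orthogonal complement in $\mathcal F_j$ with respect to $(\cdot,\cdot)_n$. Every $f_j$ can then be written as $g+h$ with $g\in\mathcal G_j$, $h\in\mathcal H_j$ and $I(g)=I(f_j)$. Note that $g\in\mathcal G_j$ and $I(g)=0$ force $\|g\|_n=0$.

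Let $B_j=\{g\in\mathcal G_j:I(g)=1\}$, and let $H_j(\delta)$ be the logarithm of the least number of $\|\cdot\|_n$-balls of radius $\delta$ which cover $B_j$. The entropy and tail conditions are

$$H_j(\delta)\le A\delta^{-2(1-\alpha)}\qquad\text{for all }j\text{ and all }\delta>0,\tag{2}$$

$$\max_i\mathbb E[\exp(\varepsilon_i^2/L)]\le M,\tag{3}$$

where $0<\alpha<1$ and $A,L,M$ are positive constants. In the leading example, $d=1$ and $\alpha=3/4$.

For $\xi_n>0$, let $\mathcal S$ be the event on which $|\bar\varepsilon|\le\xi_n$ and

$$2|(\varepsilon,g)_n|\le\xi_n\|g\|_n^\alpha I^{1-\alpha}(g),\qquad 2|(\varepsilon,h)_n|\le\xi_n\|h\|_n$$

for all $j$, all $g\in\mathcal G_j$ and all $h\in\mathcal H_j$.

LEMMA 1. *Under (2) and (3), there are constants $c$ and $C$, determined by $d,\alpha,A,L$ and $M$, such that*

$$\mathbb P(\mathcal S)\ge1-c\exp(-n\xi_n^2/c^2)\qquad\text{whenever }\xi_n\ge C\sqrt{\log p/n}.$$

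THEOREM 1. *Let $\gamma=2(1-\alpha)/(2-\alpha)$ and $\mu=\lambda^{(2-\gamma)/2}$, where $\sqrt2\,\xi_n/\eta\le\lambda\le1$. Under the compatibility condition, we have on $\mathcal S$*

$$\begin{aligned}
&\|\hat f-f^0_{\rm add}\|_n^2+2(1-\eta)\mu\sum_{j=1}^p\tau_n(\hat f_j-f_j^*)+\mu^2\sum_{j=1}^pI^2(\hat f_j)\\
&\qquad\le3\|f^*-f^0_{\rm add}\|_n^2+\mu^2\sum_{j\in\mathcal A_*}\Big[3I^2(f_j^*)+\frac{16}{\phi_{n,*}^2}\Big]+\xi_n^2.
\end{aligned}\tag{4}$$

These are Lemma 1 and Theorem 1 of [7], except that the bound there has $24$ in place of $16$ and $2\xi_n^2$ in place of $\xi_n^2$.

REMARK 1. We have made explicit two conventions which the proof in [7] also uses. The event $\mathcal S$ bounds $|\bar\varepsilon|$ and not only $\bar\varepsilon$, and the inactive components of $f^*$ vanish as functions and not only on the design. If either convention is dropped, the left-hand side of (4) can be arbitrarily large while the right-hand side stays fixed.

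2.3. *Comparison with related results.* In [7], Lemma 1 is deduced from Lemma 8.4 of [11], where the chaining and peeling take place. We replace that result by Lemma 2 below. Its idea comes from the usual net bound for the norm of a matrix ([14], Lemma 4.4.1), in which the approximation error is absorbed by the supremum being estimated. A related absorption, for chaining functionals, is van Handel's contraction principle [13]. We apply the idea directly to the weighted process, with a mesh proportional to the norm of the function being approximated. Iterating this step would produce a chain, but the proof needs neither the chain nor a bound on its increments. We are not aware of an earlier proof of Lemma 1 along these lines.

The deterministic part also builds on known ideas. Its first step is Lemma 4 of [7], which we reprove in one display. The distinction of two cases is standard for the lasso [1] and is used in [7]. Merging a quadratic penalty with the loss is the data augmentation of the elastic net [4, 15]. The use of convexity along the segment from the estimator to the oracle comes from sharp oracle inequalities [5, 12]. Those proofs combine a first-order condition with an inner product identity, which is not available for a general seminorm $I$. Here the midpoint and the triangle inequality are enough. They replace Lemmas 5 and 6, Corollary 3 and the concluding computation of [7].

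The later results [3, 6, 8, 9, 10] concern other penalties and other design conditions, and so do not contain (4). The closest in generality are those of Tan and Zhang [10], who allow general seminorms and control the noise by maximal inequalities based on entropy integrals. The random design results of [7] give sufficient conditions for compatibility. They play no role in Theorem 1, and we do not revisit them.

**3. Extensions.** Neither of the following observations is needed for Theorem 1.

3.1. *Smaller tuning parameters.* Our noise bound keeps the entropy term apart from the cost of the union over $j$. This permits a smaller choice of $\mu$.

COROLLARY 1. *Assume (2), (3) and the compatibility condition. There is a constant $C'$, determined by $d,\alpha,A,L,M$ and $\eta$, such that if $t>0$ and*

$$\mu\ge C'\big(n^{-1/(4-2\alpha)}+t/\sqrt n\big),$$

*then (4) holds, with $\mu^2$ in place of $\xi_n^2$, with probability at least $1-(11+2d)pe^{-t^2}$.*

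Take $\alpha=3/4$, $t^2=2\log p$ and the smallest admissible $\mu$. If the $I(f_j^*)$ and $1/\phi_{n,*}$ are bounded, the remainder term is of order $|\mathcal A_*|(n^{-4/5}+\log p/n)$, compared with $|\mathcal A_*|(\log p/n)^{4/5}$ in [7]. This rate is known for other penalties [6, 8, 10].

3.2. *On the choice of the function class.* The proof of Theorem 1 applies unchanged if (1) is minimized over any convex subset of $\prod_j\mathcal F_j$ containing $(f_j^*)$. For an arbitrary subset containing $(f_j^*)$, it gives (4) with $4$ in place of $3$; see Remark 2. The factor $4$ is also what one gets from the case labeled (13) in [7], whose bound must be doubled to match the left-hand side of (4). The midpoint comparison recovers the stated factor $3$.

The next example shows that the factor $3$ can fail without convexity.

EXAMPLE 1. Let $p=3$, $\varepsilon=0$, $\mu=1$ and $\eta=1/20$. Choose centered covariate vectors with $\|v_j\|_n=1$ and $v_1=2(v_2+v_3)$, so that $(v_1,v_2)_n=(v_1,v_3)_n=1/4$. Let $\mathcal F_j=\mathbb Rv_j$ and $I=0$. Taking inner products with $v_1$ shows that the compatibility condition holds for $\mathcal A_*=\{1\}$ with $\phi_{n,*}=1/6$.

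Put $f^*=mv_1$ and $f^0=wv_1$, where $w=m+\sqrt{3.1m}$. Minimize (1) over $f_1\in\{0,mv_1\}$ and $f_j\in\{0,2wv_j\}$, $j=2,3$. The criterion equals $4.1m$ at $f^*$, equals $4w$ at $(0,2wv_2,2wv_3)$, and is at least $m^2$ at the six other points. For large $m$, the second point is thus the minimizer. The left-hand side of (4) is then at least $9.5m$, whereas the right-hand side is $9.3m+O(1)$, also with the constants of [7].

**4. Conclusions.** The oracle inequality for the sparsity-smoothness penalty, together with its probability bound, follows from Hoeffding's inequality, one approximation step and one midpoint comparison. No Hilbert space structure is required of the smoothness seminorm. The argument also improves two constants and allows a smaller tuning parameter.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** The main step is deterministic. Put $\theta=4^{-1/\alpha}$ and $K=4\sqrt{2A}\,(2/\theta)^{1-\alpha}$.

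For $k=0,1,\ldots,$ define $\delta_k$ by $A\delta_k^{-2(1-\alpha)}=k+1$. By (2), at most $e^{k+1}$ balls of radius $\delta_k$ cover $B_j$. Choose a point of $B_j$ in each ball which meets $B_j$. This gives a nonrandom set $U_{j,k}\subset B_j$ with at most $e^{k+1}$ elements, such that every point of $B_j$ lies within $2\delta_k$ of $U_{j,k}$.

LEMMA 2. *Fix $j$, and suppose that $z\in\mathbb R^n$ and $t>0$ satisfy*

$$|(z,u)_n|\le(\sqrt{2k}+t)\|u\|_n\qquad\text{for all }k\ge0\text{ and }u\in U_{j,k}.\tag{5}$$

*Then, for all $g\in\mathcal G_j$,*

$$|(z,g)_n|\le\rho(g):=K\|g\|_n^\alpha I^{1-\alpha}(g)+4t\|g\|_n.$$

PROOF. Let $Z\ge0$ be the least constant such that $|(z,g)_n|\le Z\rho(g)$ on $\mathcal G_j$. It is finite by the Cauchy–Schwarz inequality.

Take $g\in B_j$ with $r=\|g\|_n>0$, and set $k=\lfloor A(\theta r/2)^{-2(1-\alpha)}\rfloor$. Then $2\delta_k\le\theta r$ and $\sqrt{2k}\le Kr^{\alpha-1}/4$. Choose $u\in U_{j,k}$ with $\|g-u\|_n\le\theta r$. Since $\|u\|_n\le2r$, $I(g-u)\le2$ and $\theta\le\theta^\alpha=1/4$, we have

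$$|(z,u)_n|\le2r(\sqrt{2k}+t)\le\tfrac12\rho(g)$$

and

$$\rho(g-u)\le2K(\theta r)^\alpha+4t\theta r\le\tfrac12\rho(g).$$

As $g-u$ belongs to $\mathcal G_j$, it follows that

$$|(z,g)_n|\le|(z,u)_n|+Z\rho(g-u)\le\tfrac12(1+Z)\rho(g).$$

By homogeneity, this bound extends to all $g\in\mathcal G_j$ with $\|g\|_n>0$, and it is trivial when $\|g\|_n=0$. Hence $Z\le(1+Z)/2$, that is, $Z\le1$. $\square$

PROOF OF LEMMA 1. Let $\sigma^2=8LM$ and $z=\sqrt n\,\varepsilon/\sigma$. Hoeffding's inequality states that for fixed $u\in\mathbb R^n$ and $x>0$,

$$\mathbb P\big(|(z,u)_n|>x\|u\|_n\big)\le2e^{-x^2}.\tag{6}$$

[Indeed, (3) gives $\mathbb E\varepsilon_i^{2k}\le ML^kk!$. Hence, by symmetrization, $\mathbb Ee^{s\varepsilon_i}\le\mathbb E\cosh(2s\varepsilon_i)\le e^{2LMs^2}$, and (6) is the Chernoff bound.]

Fix an orthonormal basis of each $\mathcal H_j$, viewed as a subspace of $\mathbb R^n$. Let $\mathcal E_t$ be the event that (5) holds for every $j$, and that $|(z,u)_n|\le t$ whenever $u$ is one of these basis vectors or the constant $1$. By (6) and the union bound,

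$$\mathbb P(\mathcal E_t^c)\le2p\sum_{k\ge0}e^{k+1}e^{-2k-t^2}+2(dp+1)e^{-t^2}\le(11+2d)pe^{-t^2}.\tag{7}$$

On $\mathcal E_t$, Lemma 2 and the Cauchy–Schwarz inequality give, for all $j$, $g\in\mathcal G_j$ and $h\in\mathcal H_j$,

$$|(z,g)_n|\le\rho(g),\qquad|(z,h)_n|\le t\sqrt d\,\|h\|_n,\qquad|(z,1)_n|\le t.\tag{8}$$

It remains to merge the two terms of $\rho$. If $g\in B_j$, then $-g\in B_j$, and no ball of radius $\delta<\|g\|_n$ contains both. Thus $\log2\le A\delta^{-2(1-\alpha)}$ for all such $\delta$, and so $\|g\|_n^{1-\alpha}\le\sqrt{2A}$. By homogeneity,

$$\rho(g)\le(K+4t\sqrt{2A})\,\|g\|_n^\alpha I^{1-\alpha}(g),\qquad g\in\mathcal G_j.$$

Now set $\kappa=2\sigma(K+4\sqrt{2A}+\sqrt d+1)$ and $t=\sqrt n\,\xi_n/\kappa$. If $t\ge1$, then (8) shows that $\mathcal E_t\subset\mathcal S$, and hence $\mathbb P(\mathcal S^c)\le(11+2d)pe^{-t^2}$. For $t<1$, this bound is trivial. With $C=\sqrt2\,\kappa$, the condition on $\xi_n$ reads $t^2\ge2\log p$, so that $pe^{-t^2}\le\exp(-n\xi_n^2/C^2)$. We may therefore take $c=\max\{C,11+2d\}$. $\square$

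**Proof of Theorem 1.**

*Step 1: the noise.* We have $\lambda=\mu^{2-\alpha}$ and $\mu\le1$. Write $f_j=g+h$ as in Section 2.2. Then $\|g\|_n^\alpha I^{1-\alpha}(g)\le\mu^{\alpha-1}\tau_n(g)$ and $\tau_n^2(f_j)=\tau_n^2(g)+\|h\|_n^2$. Hence, on $\mathcal S$,

$$2|(\varepsilon,f_j)_n|\le\xi_n\mu^{\alpha-1}\big(\tau_n(g)+\|h\|_n\big)\le\sqrt2\,\xi_n\mu^{\alpha-1}\tau_n(f_j)\le\eta\mu\tau_n(f_j).\tag{9}$$

*Step 2: the midpoint.* For $f=(f_1,\ldots,f_p)$, define $N(f)\ge0$ and $P(f)$ by

$$N^2(f)=\Big\|c^*+\sum_jf_j-f^0_{\rm add}\Big\|_n^2+\mu^2\sum_jI^2(f_j),$$

$$P(f)=\sum_j\big[\mu\tau_n(f_j)-2(\varepsilon,f_j)_n\big].$$

Every $f_j$ is orthogonal to the constants and to $f^0-f^0_{\rm add}$. Hence (1) equals $N^2(f)+P(f)$, up to a term not depending on $f$. Put $\Delta_j=\hat f_j-f_j^*$ and

$$a=N(\hat f),\qquad b=N(f^*),\qquad T=\mu\sum_{j=1}^p\tau_n(\Delta_j),\qquad T_*=\mu\sum_{j\in\mathcal A_*}\tau_n(\Delta_j).$$

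Since $f^0_{\rm add}$ has mean $c^*$ and $\bar Y=c^*+\bar\varepsilon$, the left-hand side of (4) equals $\bar\varepsilon^2+a^2+2(1-\eta)T$. It thus suffices to show that

$$a^2+2(1-\eta)T\le3b^2+16R,\qquad R=\mu^2|\mathcal A_*|/\phi_{n,*}^2.\tag{10}$$

The quantity $N(f)$ is the distance from $(\sum_jf_j,f)$ to the fixed point $(f^0_{\rm add}-c^*,0)$ in the seminorm $(v,f)\mapsto(\|v\|_n^2+\mu^2\sum_jI^2(f_j))^{1/2}$. Therefore $N$ is convex, and by the triangle inequality

$$\Big\|\sum_j\Delta_j\Big\|_n^2+\mu^2\sum_jI^2(\Delta_j)\le(a+b)^2.\tag{11}$$

The function $P$ is convex as well. Comparing the minimizer with the midpoint $((\hat f_j+f_j^*)/2)_j$ gives

$$a^2+P(\hat f)\le\tfrac14(a+b)^2+\tfrac12\big[P(\hat f)+P(f^*)\big].$$

The difference $\tau_n(f_j^*)-\tau_n(\hat f_j)$ is at most $\tau_n(\Delta_j)$ for $j\in\mathcal A_*$, and equals $-\tau_n(\Delta_j)$ otherwise. Together with (9), this yields $P(f^*)-P(\hat f)\le2T_*-(1-\eta)T$. We conclude that

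$$4a^2+2(1-\eta)T\le(a+b)^2+4T_*.\tag{12}$$

*Step 3: compatibility.* If $4T_*<(1-\eta)T$, then (12) gives

$$8a^2+2(1-\eta)T\le2(a+b)^2\le6a^2+3b^2,$$

which implies (10). Otherwise, the compatibility condition applies to $(\Delta_j)$. Using also the Cauchy–Schwarz inequality, $\phi_{n,*}\le1$ and (11), we get

$$T_*^2\le\mu^2|\mathcal A_*|\sum_{j\in\mathcal A_*}\big[\|\Delta_j\|_n^2+\mu^2I^2(\Delta_j)\big]\le2R(a+b)^2.$$

Hence $4T_*\le\frac12(a+b)^2+16R$, and (12) gives

$$4a^2+2(1-\eta)T\le\tfrac32(a+b)^2+16R\le3a^2+3b^2+16R,$$

which is (10). $\square$

REMARK 2. If the minimization is over a nonconvex set containing $(f_j^*)$, compare $\hat f$ with $f^*$ itself. Then (12) is replaced by $a^2+(1-\eta)T\le b^2+2T_*$. The two cases of Step 3 bound $a^2+2(1-\eta)T$ by $4b^2$ and by $3b^2+16R$, respectively.

**Proof of Corollary 1.** For $f_j=g+h$, each of $\|g\|_n$, $\|h\|_n$ and $\mu I(g)$ is at most $\tau_n(f_j)$. On $\mathcal E_t$, (8) therefore gives $|\bar\varepsilon|\le\sigma t/\sqrt n$ and

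$$2|(\varepsilon,f_j)_n|\le\frac{2\sigma}{\sqrt n}\big[K\mu^{\alpha-1}+(4+\sqrt d)t\big]\tau_n(f_j).$$

Take $C'=\max\{(4\sigma K/\eta)^{1/(2-\alpha)},\,4\sigma(4+\sqrt d)/\eta\}$. Then $|\bar\varepsilon|\le\mu$ and $2|(\varepsilon,f_j)_n|\le\eta\mu\tau_n(f_j)$. Steps 2 and 3 use no other property of the noise or of $\mu$, and (7) gives the probability. $\square$
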